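# A Short Proof that Asymmetric k-Center is log\* n-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Chuzhoy, Guha, Halperin, Khanna, Kortsarz and Naor proved that Asymmetric $k$-Center on $n$ points has no polynomial-time approximation within $\log^* n-O(1)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$. We give a simpler proof, with the same ratio and the same assumption. It starts from the basic PCP theorem and uses constant-degree expanders. It needs no parallel repetition, no long code and no theorem on intersecting families. In their place is a two-rule recursion that turns a graph into a sparse hypergraph whose minimum cover density is, up to a small error, a binomial tail probability.

## 1. Introduction

An instance of Asymmetric $k$-Center is an integer $k$ and a set of $n$ points with nonnegative distances $c_{uv}$. The distances obey $c_{uw}\le c_{uv}+c_{vw}$, but $c_{uv}$ may differ from $c_{vu}$. The task is to select a set $S$ of at most $k$ *centers* with the least possible *covering radius*

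$$\max_{v}\ \min_{u\in S}\ c_{uv}.$$

We write $\log$ for the binary logarithm, $\log^{(i)}$ for its $i$-fold iterate, and $\log^* n$ for the number of iterations needed to bring $n$ down to at most $1$.

Panigrahy and Vishwanathan [18] approximated the problem within $O(\log^* n)$, and Archer [3] within $O(\log^* k)$. In 2003, Halperin, Kortsarz and Krauthgamer [13] and Chuzhoy, Guha, Khanna and Naor [8] obtained $\Omega(\log^* n)$ lower bounds, assuming that NP has no quasi-polynomial time algorithms. The sharper bound $\log^* n-O(1)$ is due to Chuzhoy et al. [6]; see [7] for the journal version.

Most of the difficulty in [6] lies in a gap theorem for hypergraph vertex cover, obtained from the "simple construction" of Dinur, Guruswami and Khot [10]. That construction applies Raz's parallel repetition theorem [20] and encodes the provers' answers by biased long codes. The answers are decoded using a bound on $s$-wise $t$-intersecting families, and the vertex weights are then removed by duplication. The exposition in [17] also passes through Label Cover and the biased long code, as do the recent sharp results on hypergraph vertex cover [16]. Goldreich [12] gave a simpler reduction for that problem, but its gap stays below $2$, whereas here the gap must be arbitrarily large.

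### 1.1 Our results

We give a new proof of the main theorem of [6], including its bicriteria form. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$:

- For some constant $\alpha$, no polynomial-time algorithm approximates Asymmetric $k$-Center within $\log^* n-\alpha$.
- For every fixed $\lambda\ge 1$, the same holds, with $\alpha$ depending on $\lambda$, when the algorithm may open $\lambda k$ centers and is compared with the best solution having $k$.

We also recover their theorem that metric $k$-Center with costs is NP-hard to approximate within any factor below $3$.

Three standard results are used without proof: the PCP theorem in its Gap-3SAT(5) form, explicit constant-degree expanders, and Hoeffding's inequality. The first is also the starting point of [6]. The second is already an ingredient in the usual derivation of the first [19].

### 1.2 Techniques

The PCP theorem provides bounded-degree graphs $G=(V,E)$ for which it is hard to tell whether the minimum vertex cover has density $p=2/3$ or $p\ge 2/3+\varepsilon/3$. We need to stretch this gap to $1/d$ versus $1-1/d$, using at most $2^{\mathrm{poly}(d)}$ hyperedges per vertex.

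Let $C$ be a minimum vertex cover of $G$. The tuples in $V^t$ with at least $j$ coordinates in $C$ have density $\Pr[\mathrm{Bin}(t,p)\ge j]$. We build a hypergraph on $V^t$, one coordinate at a time, in which these tuples form a nearly minimum cover. The proof is an induction that follows Pascal's rule. Taking $t=O(\log d)$ and placing $j/t$ between the two ranges of $p$ gives the required gap.

The construction combines familiar ideas. Attaching a hyperedge to each endpoint of an edge is the classical composition of hypergraphs, or of monotone CNF formulas. Replacing all pairs by the pairs that are close in an expander is the device behind the Impagliazzo–Nisan–Wigderson generator [15], and is akin to derandomized graph products [2]. The induction resembles that of the Sauer–Shelah lemma. We do not know of an earlier use of this combination to amplify the vertex cover gap. Our hyperedges have $d^{O(1)}$ vertices rather than $d$, so we do not recover the bounds of [10] for a given hyperedge size. That size plays no role in the application to $k$-Center.

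The second half of the proof stacks the hypergraphs into a layered digraph. This digraph, the tower-like growth of its parameters, and the analysis of yes-instances are taken from [6]. So is the observation that a partial cover can be completed with one vertex per missed hyperedge. We apply that observation to a whole layer at once, which reduces the analysis of no-instances to a telescoping sum.

**Organization.** Section 2 proves the gap theorem for hypergraphs. Section 3 derives the hardness of Asymmetric $k$-Center from it, and Section 4 treats symmetric distances with costs.

## 2. A Hardness Result for Hypergraph Cover

A hypergraph $H=(W,F)$ consists of a finite set $W$ and a family $F$ of nonempty subsets of $W$, called hyperedges. A *cover* is a subset of $W$ that meets every hyperedge. Let $\tau(H)$ be the minimum *density* $|S|/|W|$ of a cover $S$.

We use the PCP theorem [4, 5] in the following form [11]. Consider CNF formulas in which every clause has three literals on distinct variables and every variable occurs in five clauses. For some constant $0<\varepsilon<1$, it is NP-hard to distinguish satisfiable formulas (*yes-instances*) from formulas in which no assignment satisfies more than a $1-\varepsilon$ fraction of the clauses (*no-instances*).

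Given such a formula, form the usual graph $G=(V,E)$. It has one vertex for each occurrence of a literal, and two occurrences are adjacent if they lie in the same clause or are negations of each other. Put $m=|V|$. All degrees are at most $6$, so $|E|\le 3m$. The independence number of $G$ is the largest number of clauses that can be satisfied together, out of $m/3$. Hence

$$\tau(G)=\tfrac23\ \text{ for a yes-instance},\qquad \tau(G)\ge\tfrac23+\tfrac{\varepsilon}{3}\ \text{ for a no-instance}. \tag{1}$$

This section proves the following amplification of (1).

**Theorem 2.1.** *There is an integer constant $\beta\ge1$ such that, from $G$ and any integer $d\ge2$, one can construct a hypergraph $H=(W,F)$ with these properties.*

- *For a yes-instance, $\tau(H)\le 1/d$.*
- *For a no-instance, $\tau(H)\ge 1-1/d$.*
- *We have $m\le |W|\le m^{O(\log d)}$ and $|F|\le 2^{d^\beta}|W|$. The construction is deterministic and takes time polynomial in $2^{d^\beta}|W|$.*

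### 2.1 Sparse sets of pairs

There are constants $D$ and $\delta>0$ such that, for every $q$, one can construct in time $q^{O(1)}$ a $D$-regular multigraph on $q$ vertices in which at least $\delta|A|$ edges leave every set $A$ of at most $q/2$ vertices. See [9, Lemma 2.1] or [1]. We need one standard consequence.

**Lemma 2.1.** *There is an integer constant $a\ge 1$ with the following property. Given a finite set $F$ and an integer $K\ge2$, one can construct in polynomial time a set $P\subseteq F\times F$ of at most $K^a|F|$ pairs that meets $A\times B$ for all $A,B\subseteq F$ with $|A|,|B|>|F|/K$.*

*Proof.* We may assume $F\neq\emptyset$. Place an expander on $F$. A set containing at most half of $F$ grows by a factor of at least $1+\delta/D$ when its neighbors are added. So for $s=\lceil \log K/\log(1+\delta/D)\rceil$, the $s$-neighborhoods of $A$ and of $B$ each contain more than half of $F$, and they intersect. Let $P$ consist of all pairs at distance at most $2s$. There are at most $(D+1)^{2s}|F|\le K^{O(1)}|F|$ of them. ∎

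### 2.2 The hypergraph

Fix an integer $R\ge4$, and put $R_0=R$ and $R_{i+1}=R_i^{2a+2}$. Orient each edge of $G$ arbitrarily. For integers $i,j\ge0$ we define a hypergraph $H_{i,j}=(V^i,F_{i,j})$, where $V^0$ consists of the empty tuple.

In the boundary cases, $F_{i,0}$ consists of all singletons of $V^i$, and $F_{0,j}$ is empty for $j\ge1$. For $j\ge1$, the family $F_{i+1,j}$ consists of two kinds of subsets of $V\times V^i$:

- **(A)** the sets $\{v\}\times e$, for $v\in V$ and $e\in F_{i,j}$;
- **(B)** the sets $(\{u\}\times e)\cup(\{v\}\times f)$, for $(u,v)\in E$ and $(e,f)\in P_{i,j-1}$.

Here $P_{i,j-1}$ is the set of pairs that Lemma 2.1 provides for $F_{i,j-1}$ and $K=R_i^2$.

These hypergraphs are sparse:

$$|F_{i,j}|\le R_i\,m^i. \tag{2}$$

This is clear in the boundary cases, and by induction

$$|F_{i+1,j}|\le m\cdot R_im^i+3m\cdot R_i^{2a}\cdot R_im^i\le 4R_i^{2a+1}m^{i+1}\le R_{i+1}m^{i+1}.$$

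**Lemma 2.2.** *Let $p=\tau(G)$ and $b_{i,j}=\Pr[\mathrm{Bin}(i,p)\ge j]$. For all $i,j\ge0$,*

$$b_{i,j}-\frac iR\ \le\ \tau(H_{i,j})\ \le\ b_{i,j}.$$

*Proof.* For the upper bound, let $C$ be a vertex cover of $G$ of density $p$. We claim that every hyperedge of $H_{i,j}$ contains a tuple with at least $j$ coordinates in $C$. This is trivial in the boundary cases. Rule (A) keeps the $j$ coordinates that a tuple of $e$ already has in $C$. Rule (B) raises $j-1$ to $j$, because $u$ or $v$ lies in $C$. Thus the tuples with at least $j$ coordinates in $C$ form a cover, and their density is $b_{i,j}$.

For the lower bound we use induction on $i$. In the boundary cases $\tau(H_{i,j})=b_{i,j}$. So let $j\ge1$, let $S$ be a cover of $H_{i+1,j}$, and put $S_v=\{x\in V^i:(v,x)\in S\}$. By rule (A), each $S_v$ covers $H_{i,j}$, and therefore

$$\frac{|S_v|}{m^i}\ge b_{i,j}-\frac iR. \tag{3}$$

Call $v$ *heavy* if

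$$\frac{|S_v|}{m^i}\ge b_{i,j-1}-\frac{i+1}R, \tag{4}$$

and *light* otherwise. We show that the heavy vertices form a vertex cover of $G$.

Let $A_v$ be the set of hyperedges of $H_{i,j-1}$ that $S_v$ misses. Adding one point from each of them turns $S_v$ into a cover of $H_{i,j-1}$, so $|S_v|+|A_v|\ge(b_{i,j-1}-i/R)\,m^i$. For a light $v$, this and (2) give

$$|A_v|>\frac{m^i}{R}\ge\frac{|F_{i,j-1}|}{R_i^2}.$$

If both ends of an edge $(u,v)$ were light, $P_{i,j-1}$ would contain a pair $(e,f)\in A_u\times A_v$. Then $S$ would miss the corresponding hyperedge of kind (B), which is impossible.

Hence at least $pm$ vertices are heavy. Apply (4) to $pm$ of them and (3) to the other $(1-p)m$ vertices of $G$:

$$\frac{|S|}{m^{i+1}}\ \ge\ p\,b_{i,j-1}+(1-p)\,b_{i,j}-\frac{i+1}R\ =\ b_{i+1,j}-\frac{i+1}R. \qquad ∎$$

*Proof of Theorem 2.1.* Take $H=H_{t,j}$, where

$$t=\lceil 18\varepsilon^{-2}\ln(2d)\rceil,\qquad j=\left\lceil\left(\tfrac23+\tfrac\varepsilon6\right)t\right\rceil,\qquad R=2dt.$$

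Hoeffding's inequality bounds each of $\Pr[\mathrm{Bin}(t,p)\ge(p+\eta)t]$ and $\Pr[\mathrm{Bin}(t,p)\le(p-\eta)t]$ by $\exp(-2\eta^2t)$. For $\eta=\varepsilon/6$ this is at most $1/(2d)$. By (1), a yes-instance therefore has $b_{t,j}\le 1/(2d)$, and a no-instance has $b_{t,j}\ge1-1/(2d)$. Since $t/R=1/(2d)$, Lemma 2.2 gives the first two properties.

Next, $|W|=m^t$ with $t=O(\log d)$, and $|F|\le R_t|W|$ by (2). Moreover

$$\log R_t=(2a+2)^t\log(2dt)\le d^\beta$$

for a suitable constant $\beta$. The recursion builds at most $(t+1)^2$ families, each of at most $R_tm^t$ subsets of a set of at most $m^t$ points. It thus runs in the stated time. ∎

## 3. Hardness of Asymmetric k-Center

### The reduction

Fix an integer $\lambda\ge1$, the factor by which an algorithm may exceed its budget of centers. The ordinary problem is the case $\lambda=1$. Put

$$\gamma=\beta+1,\qquad d_1=3(\lambda+1),\qquad d_{i+1}=2^{d_i^{\gamma}}.$$

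Formulas of bounded size can be decided directly, so we assume throughout that $m$ is sufficiently large.

Let $h\ge1$ be an integer, to be chosen below. For $1\le i\le h$, let $H_i=(W_i,F_i)$ be the hypergraph of Theorem 2.1 with parameter $d_i$. The points of our instance are a root $r$ and the elements of $h+1$ disjoint layers

$$L_i=F_1\times\dots\times F_{i-1}\times W_i\times\dots\times W_h,\qquad 1\le i\le h+1.$$

The root has an arc to every point of $L_1$. There is an arc from $x\in L_i$ to $y\in L_{i+1}$ when $x$ and $y$ agree outside coordinate $i$ and $x_i\in y_i$. Let $c_{xy}$ be the minimum of $h+1$ and the directed distance from $x$ to $y$. These distances satisfy the triangle inequality.

The arcs from $L_i$ to $L_{i+1}$ describe a disjoint union $\widehat H_i$ of copies of $H_i$. Its vertices are the points of $L_i$, and its hyperedges are the in-neighborhoods of the points of $L_{i+1}$. Put $k_i=\lfloor |L_i|/d_i\rfloor$. By Theorem 2.1:

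- for a yes-instance, $\widehat H_i$ has a cover of size at most $k_i$;
- for a no-instance, every cover of $\widehat H_i$ has size at least $|L_i|-k_i$.

The budget of centers is $k=1+k_1+\dots+k_h$. We have $|L_{i+1}|\le2^{d_i^\beta}|L_i|$ and $d_{i+1}\ge 2^{d_i}2^{d_i^\beta}\ge 2d_i\,2^{d_i^\beta}$, so $|L_i|/d_i$ drops by a factor of at least $2$ from each layer to the next. Since $|L_1|\ge m\ge d_1$,

$$k\le1+\frac{2|L_1|}{d_1}\le\frac{3|L_1|}{d_1}=\frac{|L_1|}{\lambda+1}. \tag{5}$$

### The size of the construction

For constant $h$ the reduction takes polynomial time. For the main theorem, let $h$ be the largest integer with $d_h\le\log^{(3)}m$. Every $W_i$ and $F_i$ then has size $m^{O(d_h^\beta)}$, and $h\le d_h$. So the number of points $n$ and the running time are both at most

$$m^{O(d_h^{\gamma})}=m^{o(\log\log m)}. \tag{6}$$

To bound $h$ from below, put $z_i=d_i^{2\gamma}$. As $2\gamma\le d_i^\gamma$, we have $z_{i+1}=2^{2\gamma d_i^\gamma}\le2^{z_i}$. Also $z_{h+1}\ge d_{h+1}>\log^{(3)}m$, and hence

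$$\log^*m-3\le\log^*z_{h+1}\le h+\log^*z_1.$$

By (6), $n\le2^m$, so $\log^*n\le\log^*m+1$. With the constant $\alpha=\log^*z_1+4$ we obtain

$$h\ge\log^*n-\alpha. \tag{7}$$

### Analysis of the reduction

The next two lemmas hold for every $h\ge1$.

**Lemma 3.1 (Yes-instance).** *For a yes-instance, some set of at most $k$ centers, none in $L_{h+1}$, has covering radius at most $1$.*

*Proof.* Take the root and a minimum cover of each $\widehat H_i$. The root serves itself and $L_1$, and the cover of $\widehat H_i$ serves $L_{i+1}$. ∎

**Lemma 3.2 (No-instance).** *For a no-instance, let $S$ be any set of at most $\lambda k$ centers. Then some point of $L_{h+1}$ cannot be reached by a directed path from $S\setminus\{r\}$. In particular, $S$ has covering radius at least $h+1$.*

*Proof.* Let $U_i$ be the set of points of $L_i$ that cannot be reached from $S\setminus\{r\}$, where paths of length zero are allowed. Thus $U_1=L_1\setminus S$.

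For $1\le i\le h$, let $Y_i$ be the set of points of $L_{i+1}$ all of whose in-neighbors lie in $U_i$. Then $U_{i+1}=Y_i\setminus S$. The set $L_i\setminus U_i$, together with one in-neighbor of each point of $Y_i$, is a cover of $\widehat H_i$. It follows that $|L_i|-|U_i|+|Y_i|\ge|L_i|-k_i$, and so

$$|U_{i+1}|\ge|U_i|-k_i-|S\cap L_{i+1}|.$$

Summing over $i$ and using (5),

$$|U_{h+1}|\ge|L_1|-(k-1)-|S|\ge|L_1|-(\lambda+1)k+1\ge1.$$

A point of $U_{h+1}$ is at distance $h+1$ from every center other than the root, and also from the root. ∎

**Theorem 3.1.** *For every integer $\lambda\ge1$ there is a constant $\alpha$ such that the following holds unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$. No polynomial-time algorithm finds, for all sufficiently large $n$-point instances of Asymmetric $k$-Center, at most $\lambda k$ centers whose covering radius is within a factor $\log^*n-\alpha$ of the optimum for $k$ centers. In particular, taking $\lambda=1$, the problem cannot be approximated within $\log^*n-\alpha$.*

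*Proof.* Run such an algorithm on the instance above, which has $n\ge m$ points. For a yes-instance it returns radius at most $\log^*n-\alpha\le h$, by Lemma 3.1 and (7). For a no-instance it returns radius at least $h+1$, by Lemma 3.2. By (6), this distinguishes the two cases in time $m^{o(\log\log m)}$.

For any language in NP, an input of length $\ell$ reduces to a formula with $m\le\ell^{O(1)}$. The language is therefore decidable in time $\ell^{o(\log\log\ell)}$, and lies in $\mathrm{DTIME}(\ell^{\log\log\ell})$. ∎

As in [6], keeping $h$ constant shows that approximation within any constant factor is NP-hard.

## 4. Symmetric Distances with Costs

In metric $k$-Center with costs, the distances are symmetric, every point has a nonnegative cost, and the centers may cost at most $k$ in total. Hochbaum and Shmoys [14] approximate this problem within $3$. The argument of [6] for the matching lower bound applies to our instance as well.

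**Theorem 4.1.** *Approximating metric $k$-Center with costs within any factor below $3$ is NP-hard.*

*Proof.* Use the polynomial-time construction with $\lambda=1$ and $h=2$. Ignore the directions of the arcs and take the shortest-path metric. Give cost $k+1$ to the points of $L_3$ and cost $1$ to all other points. For a yes-instance, Lemma 3.1 gives a feasible solution of radius at most $1$.

For a no-instance, a feasible set $S$ has at most $k$ points and avoids $L_3$. Let $y\in L_3$ be the point supplied by Lemma 3.2. An undirected path of length at most $2$ from a point outside $L_3$ to $y$ visits either the layers $L_2,L_3$ or the layers $L_1,L_2,L_3$, in that order. It is thus a directed path that does not start at the root, so it cannot start in $S$. Hence $S$ has radius at least $3$. ∎
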